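# On the worst-case cost of maximum likelihood labelling in semi-supervised multi-class classification problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a mixture of $K$ components has been recovered from unlabelled data, the $l$ labelled examples serve only to match components to classes. Ortigosa-Hernández, Inza and Lozano proposed to choose the matching of maximum likelihood, a procedure they call $\mathrm{PC}_{\mathrm{SSL}}$, and argued that it is never worse than Voting. We ask how large its probability of error can be. For all $l\ge K\ge2$, we prove that its worst-case excess over the Bayes error is, up to absolute constants,

$$\min\Big\{1,\ \Big(\frac Kl\Big)^{1/2}+\Big(\frac{K\log K}{l}\Big)^{3/4}\Big\}.$$

The excess of Voting never exceeds $(K/l)^{1/2}$. For unit-covariance Gaussian mixtures in $\mathbb R^D$, the same formula holds with $\min\{D,\log K\}$ in place of $\log K$. When $K\ll l\ll K\log K$, there are equiprobable Gaussian mixtures on which the error of Voting tends to $0$ and that of $\mathrm{PC}_{\mathrm{SSL}}$ tends to $1$.

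**Keywords:** Semi-supervised learning, probability of error, maximum likelihood, linear assignment, multi-class classification.

## 1 Introduction

Castelli and Cover [1], [2] studied semi-supervised learning (SSL) in a model that separates the roles of the two kinds of data. Unlabelled examples identify the components of a mixture, and labelled examples decide which class each component represents. With two classes, the likelihood ratio test makes this decision optimally.

Ortigosa-Hernández, Inza and Lozano [3] carried the model over to $K$ classes. Their procedure, $\mathrm{PC}_{\mathrm{SSL}}$, returns the permutation of the components with the highest likelihood. They show that it maximises the probability of finding the whole permutation, and infer that its classification error is never larger than that of the Voting procedure of Chen and Li [4]. Their experiments, and later ones in [5], favour maximum likelihood.

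However, a classifier can be nearly optimal long before the whole permutation is recoverable. In that range, what matters is which mistakes a procedure makes. This suggests a question that, to our knowledge, has not been asked: *how much classification accuracy can be lost by choosing the most likely permutation?* We answer it up to absolute constants.

- We bound the excess error of $\mathrm{PC}_{\mathrm{SSL}}$ by $4(K/l)^{1/2}+7(K\log K/l)^{3/4}$ for every mixture. No assumption is made on the priors or on the separation of the components.
- We show that both terms are necessary, even for equiprobable Gaussians with identity covariance. For Gaussians we also determine the dependence on the dimension.
- We show that the ordering asserted in [3] can be completely reversed. On one mixture, Voting can be almost always right and $\mathrm{PC}_{\mathrm{SSL}}$ almost always wrong.

Section 2 sets up the framework and Section 3 reviews earlier work. Section 4 presents the two learning strategies. Sections 5 and 6 prove the upper and lower bounds, and Section 7 derives the number of labelled examples required. Section 8 discusses limitations and open challenges, and Section 9 is a summary.

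## 2 General notation and framework

### 2.1 Framework

Class $i\in\{1,\dots,K\}$ has prior $\eta_i>0$ and density $f_i$. Write $g_i=\eta_if_i$ and $f=\sum_ig_i$. The labelled set consists of $l$ independent pairs $(\mathbf x,i)$ with joint density $g_i(\mathbf x)$. Let $\mathcal L_i$ be the observations of class $i$, and let $N_i$ be their number. Throughout, $K\ge2$ and

$$n=l/K\ge1 .$$

As in [3], the unlabelled set is infinite, so the learner knows $g_1,\dots,g_K$ up to their order. Fix a partition into decision regions $R_1,\dots,R_K$ such that $g_j=\max_ig_i$ on $R_j$. The Bayes error is $e_B=1-\sum_j\int_{R_j}g_j$.

By a *Gaussian mixture* we mean one with $f_i=N(\mu_i,I)$ and distinct means. Such mixtures are identifiable [14]. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. The standard normal density is $\phi$.

### 2.2 Excess of risk

For the analysis, we index the components so that the true correspondence is the identity. A permutation $\sigma$ gives component $\sigma(i)$ to class $i$, and the resulting classifier predicts $i$ on $R_{\sigma(i)}$. Its probability of error exceeds $e_B$ by

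$$\mathcal E(\sigma)=\sum_{i=1}^K\int_{R_{\sigma(i)}}\big(g_{\sigma(i)}-g_i\big).\tag{1}$$

Every term in this sum is non-negative.

## 3 Literature review

The closest results fall into two groups, summarised in Table 1.

| Ref. | Quantity studied | Setting | Conclusion |
|---|---|---|---|
| [1], [2] | Classification error | $K=2$ | The likelihood ratio test is optimal |
| [3], [4] | Classification error | A gap between components | Exponential decay in $l$ |
| [5] | Exact recovery | A gap between components | $O(K\log K)$ labels suffice |
| [6], [7] | Exact recovery, log-loss, mismatches | Fixed distributions | Separation conditions and upper bounds |
| [8], [9], [10] | Mismatches | Random instances | Recovery thresholds |
| This paper | Classification error | All mixtures | Worst-case order for maximum likelihood |

*Table 1: Related theoretical results.*

### 3.1 Labelling mixture components

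The bound of Chen and Li [4] for Voting depends on a gap between the class probabilities inside each decision region. In [3] it is transferred to $\mathrm{PC}_{\mathrm{SSL}}$ through the claimed domination.

Dan, Leqi, Aragam, Ravikumar and Xing [5] analyse maximum likelihood directly, and allow misspecified components. For balanced problems with gaps bounded below, they obtain exact recovery from $O(K\log K)$ labels, both for maximum likelihood and for majority vote. These bounds do not separate the two procedures in their dependence on $K$, and they degenerate as the gaps vanish.

Without a gap, the standard Hellinger analysis of maximum likelihood over a finite family, in the style of Barron and Cover [11], gives an excess of order at most $(K\log K/l)^{1/2}$. We show that this bound is not sharp, and that the logarithm nevertheless cannot be removed.

### 3.2 Matching problems

Collier and Dalalyan [6] find the separation needed for exact matching of noisy features. Chewi et al. [7] bound the excess log-loss of maximum likelihood matching and, under separation, its number of mismatches. Kunisky and Niles-Weed [8] study random Gaussian point sets by counting the cycles that increase the likelihood.

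For independent edge weights, Semerjian, Sicuro and Zdeborová [10] distinguish the most likely matching from the edgewise most likely estimate. Ding, Wu, Xu and Yang [9] show that maximum likelihood attains the threshold for almost perfect recovery in that model. None of these works gives the worst-case classification error.

We borrow the decomposition into cycles from this literature, the weighted Hellinger argument from [11], and dual potentials from the assignment problem [12]. The construction in Section 6 is loosely analogous to a Brownian ratchet [13], in which an asymmetric periodic structure turns unbiased noise into a current.

## 4 Semi-supervised multi-class learning strategies

We write $P_e^V(l,\infty)$ and $P_e^P(l,\infty)$ for the probabilities of error of Voting and $\mathrm{PC}_{\mathrm{SSL}}$. All our statements hold for any rule for breaking ties.

### 4.1 Voting

Voting maximises $\sum_i|\mathcal L_i\cap R_{\sigma(i)}|$ over permutations. The following benchmark uses standard arguments, including Assouad's method [15]. We include it for completeness.

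**Lemma 1.** *For every mixture, $P_e^V(l,\infty)-e_B\le n^{-1/2}$. Conversely, there is an equiprobable univariate Gaussian mixture on which every procedure has excess error $\gtrsim n^{-1/2}$ for some true correspondence.*

*Proof.* Let $a_{ij}=\int_{R_j}g_i$ and $\xi_{ij}=|\mathcal L_i\cap R_j|/l-a_{ij}$. The permutation $\sigma$ returned by Voting satisfies $\mathcal E(\sigma)\le\sum_i\xi_{i\sigma(i)}-\sum_i\xi_{ii}$. Since $\mathbb E\xi_{ij}=0$ and $\mathbb E\xi_{ij}^2\le a_{ij}/l$,

$$\mathbb E\,\mathcal E(\sigma)\le\sum_j\mathbb E\max_i|\xi_{ij}|\le\sum_j\Big(\sum_ia_{ij}/l\Big)^{1/2}\le(K/l)^{1/2}.$$

For the converse, put $\gamma=n^{-1/2}$. Place pairs of means at $10k$ and $10k+\gamma$ for $1\le k\le\lfloor K/2\rfloor$, with one more mean at $0$ if $K$ is odd. Swap the two labels of each pair independently with probability $1/2$.

One swap changes the law of the labelled set by a Kullback–Leibler divergence of $l(2/K)\gamma^2/2=1$, hence by at most $2^{-1/2}$ in total variation. On $[10k-2,10k-1]$, the largest $g_j$ has mean $10k$ and exceeds every other by $\gtrsim\gamma/K$. At each point of this interval, any procedure misses the Bayes label with probability at least $(1-2^{-1/2})/2$. Summing over $k$ gives an average excess $\gtrsim\gamma$. □

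### 4.2 $\mathrm{PC}_{\mathrm{SSL}}$

Define

$$W_{ij}=\sum_{\mathbf x\in\mathcal L_i}\log\frac{g_j(\mathbf x)}{g_i(\mathbf x)},\qquad W(\sigma)=\sum_iW_{i\sigma(i)} .$$

$\mathrm{PC}_{\mathrm{SSL}}$ returns a maximiser $\hat\sigma$ of the likelihood, or equivalently of $W$. Thus $P_e^P(l,\infty)-e_B=\mathbb E\,\mathcal E(\hat\sigma)$.

Here each prior travels with its component, as in [1]. Equation (8) of [3] attaches it to the class instead. The two versions agree for equiprobable priors, which we use in all lower bounds.

For $K=2$ there is only one wrong permutation, so minimising $P(\hat\sigma\ne\mathrm{id})$ also minimises $\mathbb E\,\mathcal E(\hat\sigma)$. For larger $K$, wrong permutations have different costs. Theorem 2 of [3] concerns the first quantity. How large can the second be?

## 5 Upper bound on the probability of error

### 5.1 Error in the fitted density

Let $H(\sigma)=\sum_i\int(\sqrt{g_i}-\sqrt{g_{\sigma(i)}})^2$. For every fixed $\sigma$, independence gives $\mathbb Ee^{W(\sigma)/2}=(1-H(\sigma)/2)^l$, and therefore

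$$\mathbb E\exp\big\{W(\sigma)/2+lH(\sigma)/2\big\}\le1.\tag{2}$$

**Lemma 2.** *For every mixture, $\mathbb EH(\hat\sigma)\le2(\log K)/n$. For Gaussian mixtures in $\mathbb R^D$ with arbitrary priors, also $\mathbb EH(\hat\sigma)\le4(D+3)/n$.*

*Proof.* Since $W(\hat\sigma)\ge0$, summing (2) over permutations gives $\mathbb Ee^{lH(\hat\sigma)/2}\le K!$. Jensen's inequality proves the first claim.

For the second, put $\lambda_i=l\eta_i$ and $\xi_i=(N_i-\lambda_i)/\sqrt{\lambda_i}$, so that $\mathbb E\xi_i^2\le1$. Let $z_i=N_i^{-1/2}\sum_{\mathbf x\in\mathcal L_i}(\mathbf x-\mu_i)$, using a fresh standard normal vector if $N_i=0$. The $z_i$ are independent standard normal vectors, independent of the counts, and

$$W_{ij}=N_i\log\frac{\lambda_j}{\lambda_i}+\sqrt{N_i}\,\langle z_i,\mu_j-\mu_i\rangle-\frac{N_i}2|\mu_j-\mu_i|^2.\tag{3}$$

Fix $i,j$. Put $r=\sqrt{\lambda_j}-\sqrt{\lambda_i}$ and $h=\int(\sqrt{f_i}-\sqrt{f_j})^2\le\min\{2,|\mu_j-\mu_i|^2/4\}$. From $\log(\lambda_j/\lambda_i)\le2r/\sqrt{\lambda_i}$ we get

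$$N_i\log(\lambda_j/\lambda_i)-(\lambda_j-\lambda_i)\le2r\xi_i-r^2\le2\xi_i^2-r^2/2 .$$

The last two terms of (3) sum to at most $|z_i|^2-N_ih$. Also $N_i\ge(\lambda_i-\xi_i^2)/2$, so $N_ih\ge\lambda_ih/2-\xi_i^2$. Finally, $l\int(\sqrt{g_i}-\sqrt{g_j})^2\le2r^2+2\lambda_ih$. Together these give

$$W_{ij}-(\lambda_j-\lambda_i)\le3\xi_i^2+|z_i|^2-\frac l4\int(\sqrt{g_i}-\sqrt{g_j})^2 .$$

Take $j=\hat\sigma(i)$ and sum over $i$. The terms $\lambda_j-\lambda_i$ cancel and $W(\hat\sigma)\ge0$, so $l\,\mathbb EH(\hat\sigma)/4\le K(3+D)$. □

### 5.2 From the fitted density to the classifier

The usual conversion is $\mathcal E\le2H^{1/2}$. We improve it by separating two kinds of cycles of $\hat\sigma$. If a cycle travels far compared with the mass of its decision regions, that mass is itself controlled by $H$. Otherwise, every component near the cycle puts substantial mass on those regions, which limits the number of competing cycles.

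**Theorem 1. *(Upper bound)*** *For every mixture,*

$$P_e^P(l,\infty)-e_B\le4n^{-1/2}+4\big(\mathbb EH(\hat\sigma)\big)^{3/4}\le4\Big(\frac Kl\Big)^{1/2}+7\Big(\frac{K\log K}l\Big)^{3/4}.$$

*Proof.* Regard a cycle $\mathcal C$ of length $|\mathcal C|\ge2$ as a permutation fixing all other indices. The quantities $\mathcal E$, $H$ and $W$ are additive over disjoint cycles. Every cycle of $\hat\sigma$ has $W(\mathcal C)\ge0$, since otherwise deleting it would increase $W$. Define

$$M(\mathcal C)=\sum_{j\in\mathcal C}\int_{R_j}g_j,\qquad V(\mathcal C)=\sum_{i\in\mathcal C}\|g_i-g_{\mathcal C(i)}\|_1 .$$

On $R_j$ we have $g_j-g_i\le2\sqrt{g_j}(\sqrt{g_j}-\sqrt{g_i})$. The Cauchy–Schwarz inequality gives

$$\mathcal E(\mathcal C)\le2\sqrt{M(\mathcal C)H(\mathcal C)}.\tag{4}$$

Call a cycle of $\hat\sigma$ *extended* if $M(\mathcal C)\le2V(\mathcal C)$, and *local* otherwise.

**Extended cycles.** Factoring $g_i-g_j$ as a difference of squares and applying Cauchy–Schwarz shows that $\sum V(\mathcal C)\le2H(\hat\sigma)^{1/2}$, where the sum is over all cycles of $\hat\sigma$. The extended cycles therefore have total $M$ at most $4H(\hat\sigma)^{1/2}$. By (4),

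$$\sum_{\text{extended}}\mathcal E(\mathcal C)\le4H(\hat\sigma)^{3/4}.\tag{5}$$

**Local cycles.** For each $i$, fix a list of all components in order of increasing $L^1$ distance from $g_i$, beginning with $i$. The *root* of a cycle is its smallest index. Its *rank* $\rho(\mathcal C)\ge2$ is the last position occupied by one of its members in the list of its root.

Let $\mathcal C$ have root $i$, and put $R_{\mathcal C}=\bigcup_{j\in\mathcal C}R_j$. Following both arcs of the cycle from $i$ to $j\in\mathcal C$ gives, pointwise,

$$|g_j-g_i|\le\tfrac12\sum_{k\in\mathcal C}|g_k-g_{\mathcal C(k)}| .$$

Hence $\int_{R_{\mathcal C}}g_i\ge M(\mathcal C)-V(\mathcal C)/2$, and the first $\rho(\mathcal C)$ components in the list of $i$ lie within distance $V(\mathcal C)/2$ of $g_i$. Each of them puts mass at least $M(\mathcal C)-V(\mathcal C)$ on $R_{\mathcal C}$. For a local cycle, it follows that

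$$\rho(\mathcal C)M(\mathcal C)\le2\int_{R_{\mathcal C}}f .$$

The sets $R_{\mathcal C}$ are disjoint. Therefore (4) and Cauchy–Schwarz give

$$\sum_{\text{local}}\mathcal E(\mathcal C)\le\Big(8\sum_{\text{local}}\frac{H(\mathcal C)}{\rho(\mathcal C)}\Big)^{1/2}.\tag{6}$$

To bound the last sum, define

$$Z_i=1+\sum_{\mathcal C\text{ with root }i}\rho(\mathcal C)^{-2|\mathcal C|}\exp\big\{W(\mathcal C)/2+lH(\mathcal C)/2\big\},$$

where all possible cycles with root $i$ are included. At most $\rho^{s-1}$ of them have rank $\rho$ and length $s$. By (2),

$$\mathbb EZ_i\le1+\sum_{\rho\ge2}\sum_{s\ge2}\rho^{-s-1}\le3/2 .$$

A cycle of $\hat\sigma$ with root $i$ has $W(\mathcal C)\ge0$, so $lH(\mathcal C)/2\le2|\mathcal C|\log\rho(\mathcal C)+\log Z_i$. Since $(\log\rho)/\rho\le1/e$ and $\rho\ge2$,

$$lH(\mathcal C)/\rho(\mathcal C)\le4|\mathcal C|/e+\log Z_i .$$

Disjoint cycles have distinct roots and total length at most $K$. The sum on the right of (6) thus has expectation at most $(4/e+\log\frac32)K/l\le2/n$. Equations (5) and (6), Jensen's inequality and Lemma 2 finish the proof. □

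## 6 Lower bounds on the probability of error

Is the second term of Theorem 1 necessary? We show that it is, using mixtures with two parts. In a *pump*, the components overlap heavily, and sampling noise makes each class fit a component one level further along better than its own. A permutation must return the displaced labels to the start of the pump. We supply *wires*, which are chains of components along which this return costs little likelihood but much classification accuracy.

### 6.1 Three configurations with a cyclic preference

Write $u\in\mathbb R^{3d}$ as three blocks $(u^0,u^1,u^2)$ of length $d$, with block indices taken modulo $3$. Let $Z$ be standard normal. For $t\ge1$, put

$$\omega=P(|Z|>t),\qquad b=\omega^{2/3},\qquad\alpha=\omega^{5/3}\phi(1)-\omega^2-\omega\phi(t-1).$$

As $t\to\infty$, we have $\phi(t-1)=\omega^{1+o(1)}$. We may therefore fix $t$, once and for all, so that $0<\alpha<1$.

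Let $U_r$ be the set of the $6^d$ vectors with

$$u^r\in\{\pm b\}^d,\qquad u^{r+1}\in\{0,\pm1\}^d,\qquad u^{r+2}=0 .$$

Let $\nu_r$ be the law on $U_r$ with independent symmetric coordinates, in which each coordinate of $u^{r+1}$ is non-zero with probability $\omega$. Put $\beta_r(u)=t\|u^{r+1}\|_1$ and

$$h_r(y)=\max_{u\in U_r}\{\langle y,u\rangle-\beta_r(u)\}=b\|y^r\|_1+\sum_{k=1}^d\big(|y^{r+1}_k|-t\big)_+ .$$

**Lemma 3.** *Let $y=u+z$, where $u\sim\nu_r$ and $z$ is an independent standard normal vector. The maximiser defining $h_{r+1}(y)$ has law $\nu_{r+1}$. Moreover,*

$$Y=\big(\max\{h_r(y),h_{r+2}(y)\}+\alpha d-h_{r+1}(y)\big)_+$$

*satisfies $\mathbb EY\le6\sqrt d$.*

*Proof.* In block $r+1$, the maximiser is $b$ times the signs of $y^{r+1}$, which are independent and symmetric. In block $r+2$, its coordinates are $\operatorname{sign}(z^{r+2}_k)\mathbf 1(|z^{r+2}_k|>t)$. In block $r$ it vanishes. This is the law $\nu_{r+1}$.

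Define the even functions

$$\chi_1(x)=\mathbb E|x+Z|-\mathbb E|Z|,\qquad\chi_2(x)=\mathbb E(|x+Z|-t)_+-\mathbb E(|Z|-t)_+ .$$

Their second derivatives are $2\phi(x)$ and $\phi(t-x)+\phi(t+x)$. For $|x|\le1$, it follows that $\phi(1)x^2\le\chi_1(x)\le x^2$ and $\chi_2(x)\le\phi(t-1)x^2$. With $c=b\,\mathbb E|Z|+\mathbb E(|Z|-t)_+$, we obtain

$$\begin{aligned}
\mathbb Eh_{r+1}(y)/d-c&=b\omega\chi_1(1)\ge\omega^{5/3}\phi(1),\\
\mathbb Eh_r(y)/d-c&=b\chi_1(b)+\omega\chi_2(1)\le\omega^2+\omega\phi(t-1),\\
\mathbb Eh_{r+2}(y)/d-c&=\chi_2(b)\le\omega\phi(t-1).
\end{aligned}$$

Thus $\mathbb Eh_{r+1}(y)$ exceeds the other two means by at least $\alpha d$. Each of the three variables is a sum of $2d$ independent terms of variance at most $2$, so its mean absolute deviation is at most $2\sqrt d$. □

### 6.2 Forcing labels along a wire

We first describe the shape of a wire. For $A\ge1$, an *$A$-track* consists of:

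- an integer $T\in[n^2,2n^2]$ and a number $\kappa\in[0,1/4]$;
- distinct points $w_0,\dots,w_L\in[0,T]^2$, with $L\le AT$, $w_0=(0,0)$ and $w_L=(T,0)$;
- numbers $p_0,\dots,p_L$ with $|p_k-\kappa x_k|\le7\sqrt n$, where $x_k$ is the first coordinate of $w_k$.

Given $\epsilon\in(0,1/2)$, define

$$G_k=\max_{k'}\Big\{p_{k'}-p_k-\frac{1-\epsilon}2|w_{k'}-w_k|^2\Big\}\ge0,\qquad\Gamma=p_L-p_0-\frac12\sum_{k<L}|w_{k+1}-w_k|^2 .$$

Informally, $\Gamma$ is the gain from advancing every label by one step, and $G_k$ is the most that label $k$ can gain by moving anywhere. The next lemma says that enough labels must move to account for $\Gamma$.

**Lemma 4.** *For every $A\ge1$ and $\epsilon\in(0,1/2)$ there is $n_0$ with the following property. Let $d$ be an integer with $n_0\le n\le d^3$ and $d\le\frac14\log K$, and fix an $A$-track. There is an equiprobable Gaussian mixture of $K$ components in $\mathbb R^{3d}\times\mathbb R^2$ containing $J$ disjoint groups of $L+1$ components, called wires, such that:*

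1. *$J(T+L+1)\ge(1-\epsilon)K$.*
2. *The means of each wire are a translate of the points $(0,\sqrt{\alpha d/n}\,w_k)$. Every mean outside that wire is at distance at least $6\sqrt d$ from them.*
3. *If $k(i)$ denotes the position of component $i$ in its wire, then*

$$\mathbb E\sum_{i\text{ in a wire}}G_{k(i)}\mathbf 1(\hat\sigma(i)\ne i)\ge J(\Gamma-\epsilon T).\tag{7}$$

*Proof.* Asymptotic notation refers to $n\to\infty$ with $A$ and $\epsilon$ fixed, uniformly in $d$, $K$ and the track. Note that $d\ge n^{1/3}\to\infty$.

Among the maximisers of $W$, let $\hat\sigma$ minimise the sum in (7). We choose the means at random and prove (7) on average. Some realisation then satisfies (7) for every rule for breaking ties.

**Step 1: The mixture.** We specify the rescaled means $v_i=\sqrt n\,\mu_i$. Put $\Delta=\sqrt{\alpha d}$ and $m=24^d$.

A pump has levels $r=1,\dots,T$, each with $m$ components. The $a$-th component $i$ of level $r$ has

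$$v_i=\big(u_i,\ (\Delta(T-r),\,a/m)\big),$$

where the $u_i\sim\nu_r$ are independent. Note that $|u_i|\le\sqrt{2d}$.

Choose $s_1,\dots,s_m\in\mathbb R^{3d}$ of norm at most $30\sqrt{nd}$ so that $0,s_1,\dots,s_m$ are at mutual distances at least $10\sqrt{nd}$. This is possible because, by comparison of volumes, a maximal such set has at least $3^{3d}>m$ points. Wire $a$ consists of the points $(s_a,\Delta w_k)$ for $0\le k\le L$.

A *module* consists of one pump and these $m$ wires. It has

$$m(T+L+1)\le2(A+2)d^6\,24^d=o(K)$$

components, since $K\ge e^{4d}$. Take as many modules as fit into $K$ components, and translate them far apart in $\mathbb R^{3d}$. The symbol $u_i$ always denotes the position before translation. Place the remaining components, which we call *isolated*, far from the modules and from each other, with planar coordinates $0$.

Call each pump, wire and isolated component a *piece*. All the $v_i$ are distinct, and different pieces are at distance at least $6\sqrt{nd}$. This proves the first two claims.

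**Step 2: Potentials.** Put $\theta_i=\sqrt{N_i/n}$, and split $z_i=(z_i',z_i'')\in\mathbb R^{3d}\times\mathbb R^2$. Equation (3) becomes

$$W_{ij}=\theta_i\langle z_i,v_j-v_i\rangle-\tfrac12\theta_i^2|v_j-v_i|^2 .$$

Define

$$\psi_i=\begin{cases}\kappa\Delta^2(T-r)+|u_i|^2/2-\beta_r(u_i)&\text{in level }r\text{ of a pump},\\ \Delta^2p_{k(i)}&\text{in a wire},\\ 0&\text{if }i\text{ is isolated}.\end{cases}$$

Let $S_{ij}=W_{ij}+\psi_j-\psi_i$. Then $S_{ii}=0$, and $W(\sigma)=\sum_iS_{i\sigma(i)}$ for every permutation.

Each $\psi_i$ is within $O(d\sqrt n)$ of $\kappa\Delta$ times the first planar coordinate of $v_i$. Hence

$$|\psi_i|=O(n^2d),\qquad|\psi_j-\psi_i|\le\sqrt d\,|v_j-v_i|+O(d\sqrt n).\tag{8}$$

**Step 3: A comparison permutation.** For $i$ in level $r$ of a pump, put $y_i=u_i+z_i'$, and let $\hat u_i$ be the maximiser defining $h_{r+1}(y_i)$. Define a permutation $\tau$ that fixes the isolated components and acts on each module as follows.

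- For $r<T$, it maps level $r$ onto level $r+1$, with $u_{\tau(i)}=\hat u_i$ for as many $i$ as possible. The other classes of level $r$ are called *unserved*.
- It maps level $T$ onto the first points of the wires.
- It advances each wire by one step, and maps the last points of the wires onto level $1$.

The classes in level $T$ and at the last points of the wires are called *terminal*. There are $2J$ of them in total.

By Lemma 3, the $\hat u_i$ of level $r$ form an i.i.d. sample of size $m$ from $\nu_{r+1}$. So do the $u_j$ of level $r+1$. The number of unserved classes in level $r$ is half the $\ell^1$ distance between the two vectors of counts. Its expectation is at most

$$\sum_u\sqrt{m\,\nu_{r+1}(u)}\le\sqrt{m\,6^d}=m2^{-d}.\tag{9}$$

**Step 4: Atypical samples and moves between pieces.** Put $\delta=n^{-1/4}$, so that $1/\delta\le d^{3/4}$. Call class $i$ *good* if $|\theta_i^2-1|\le\delta$ and $|z_i|^2\le nd$, and *bad* otherwise. By Chernoff bounds, a class is bad with probability at most $2e^{-\sqrt n/3}+e^{-n/8}$ for large $n$.

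We always have $0\le\max_jS_{ij}\le|z_i|^2/2+O(n^2d)$. Also $|v_{\tau(i)}-v_i|=O(n^2\sqrt d)$ and $\mathbb E\theta_i^4\le2$, so $S_{i\tau(i)}$ has $L^2$ norm $O(n^4d)$. By Cauchy–Schwarz,

$$\mathbb E\Big[\mathbf 1(i\text{ bad})\big(\max_jS_{ij}+|S_{i\tau(i)}|\big)\Big]=o(d).\tag{10}$$

Suppose that $i$ is good and $j$ lies in another piece. Then $|v_j-v_i|\ge6\sqrt{nd}\ge6|z_i|$, so $W_{ij}\le-|v_j-v_i|^2/4$ for large $n$. By (8), $\psi_j-\psi_i=o(|v_j-v_i|^2)$. Thus

$$S_{ij}<0\quad\text{if }i\text{ is good and }j\text{ lies in another piece}.\tag{11}$$

We will also use that, for good $i$ and any $e\in\mathbb R^2$,

$$\Big|\theta_i\langle z_i'',e\rangle-\tfrac12\theta_i^2|e|^2+\tfrac12|e|^2\Big|\le|z_i''|^2/\delta+\delta|e|^2.\tag{12}$$

**Step 5: In a pump, $\tau$ is nearly the best choice for each class.** Let $i$ be good and in level $r$. Let $j$ be in level $r+k$ of the same pump, and put $c_i=\langle y_i,u_i\rangle-\beta_r(u_i)$. Expanding $|u_j-u_i|^2$ and using (12) gives

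$$\Big|S_{ij}-\Big[\langle y_i,u_j\rangle-\beta_{r+k}(u_j)-c_i-\Delta^2\big(\tfrac12k^2+\kappa k\big)\Big]\Big|\le\delta\Delta^2k^2+X_i,\tag{13}$$

where

$$X_i=\delta(|z_i'|^2+6d)+|z_i''|^2/\delta+2,\qquad\mathbb EX_i=o(d).$$

The first term of $X_i$ pays for replacing $\theta_i$ by $1$ in $\mathbb R^{3d}$. The constant $2$ pays for the offsets $a/m$.

Put $S_i^*=h_{r+1}(y_i)-c_i-\Delta^2(\frac12+\kappa)$, and let $Y_i$ be the variable of Lemma 3 for $y_i$. For $\delta\le1/8$, the function $(\frac12-\delta)k^2+\kappa k$ is non-negative on the integers. Among $k\equiv1\pmod3$, it is smallest at $k=1$.

If $k\equiv1\pmod3$, then (13) gives $S_{ij}\le S_i^*+\delta\Delta^2+X_i$. For other $k$, it gives

$$S_{ij}\le\max\{h_r(y_i),h_{r+2}(y_i)\}-c_i+X_i\le S_i^*+Y_i+X_i,$$

because $\Delta^2(\frac12+\kappa)\le\alpha d$. These cases include $j=i$, so by (11),

$$\max_{1\le j\le K}S_{ij}\le S_i^*+\delta\Delta^2+X_i+Y_i .$$

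Now let $r<T$. If $u_{\tau(i)}=\hat u_i$, then (13) gives $S_{i\tau(i)}\ge S_i^*-\delta\Delta^2-X_i$. An unserved class loses at most a further $O(d+|z_i'|^2)$. By (9) and Cauchy–Schwarz, these further losses have expected sum $O(md2^{-d/2})$ in each level. Using Lemma 3 and (10), we conclude that

$$\mathbb E\sum_{i\text{ non-terminal, in a pump}}\big(S_{i\hat\sigma(i)}-S_{i\tau(i)}\big)\le o(Kd).\tag{14}$$

**Step 6: The remaining classes.** By (10) and (11), each isolated class contributes at most $o(d)$ to $\mathbb E[W(\hat\sigma)-W(\tau)]$.

For a good terminal class, (8) and completion of the square give $\max_jS_{ij}=O(nd)$. Moreover $|v_{\tau(i)}-v_i|=O(\sqrt{nd})$, so $|S_{i\tau(i)}|=O(nd)$. With (10), the terminal classes contribute at most $O(Jnd)$ in total.

Finally, let $i$ be at position $k<L$ of a wire. Once $2\delta\le\epsilon$, equations (10)–(12) give

$$\mathbb ES_{i\hat\sigma(i)}\le\Delta^2G_k\,P(\hat\sigma(i)\ne i)+o(d).$$

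Since $\mathbb E\theta_i^2=1$ and $z_i$ is centred and independent of $\theta_i$,

$$\mathbb ES_{i\tau(i)}=\Delta^2\big(p_{k+1}-p_k-\tfrac12|w_{k+1}-w_k|^2\big).$$

These last terms sum to $\Delta^2\Gamma$ along each wire. Adding all contributions to (14),

$$0\le\mathbb E[W(\hat\sigma)-W(\tau)]\le\Delta^2\,\mathbb E\sum_{i\text{ in a wire}}G_{k(i)}\mathbf 1(\hat\sigma(i)\ne i)-J\Delta^2\Gamma+o(Kd)+O(Jnd).$$

We have $K\le2(A+2)JT$, $T\ge n^2$ and $\Delta^2=\alpha d$. Both error terms are therefore $o(JT\Delta^2)$, which proves (7). □

### 6.3 Straight wires

**Theorem 2. *(Reversal of the two procedures)*** *For every $\varepsilon>0$ there is $C$ such that, whenever $CK\le l\le(K\log K)/C$, some equiprobable Gaussian mixture in dimension at most $\log K$ satisfies*

$$P_e^V(l,\infty)\le\varepsilon\qquad\text{and}\qquad P_e^P(l,\infty)\ge1-\varepsilon .$$

*Proof.* Fix an integer $Q\ge4$. Take $d=\lfloor\frac14\log K\rfloor$, $T=\lceil n^2\rceil$, $A=Q$, $\epsilon=Q^{-2}$, $\kappa=1/Q$ and

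$$w_k=(k/Q,0),\qquad p_k=k/Q^2,\qquad0\le k\le QT .$$

When $C$ is large in terms of $Q$, both $n$ and $d/n$ are large, and Lemma 4 applies. Here $\Gamma=T/(2Q)$ and

$$G_k\le Q^{-2}\max_{j\in\mathbb Z}\{j-(1-\epsilon)j^2/2\}=\frac{1+\epsilon}{2Q^2}.$$

By (7) and the first claim of Lemma 4, the expected number of wire classes with $\hat\sigma(i)\ne i$ is at least

$$\frac{JT(Q-2)}{1+\epsilon}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{Q-2}{Q+2}\,K=\big(1-O(1/Q)\big)K .$$

In particular, all but $O(K/Q)$ components lie in wires.

Consecutive means of a wire are $\sqrt{\alpha d/n}/Q$ apart. An observation from wire class $i$ falls in $R_i$ if its noise along the wire is less than half this spacing and its total noise has norm less than $3\sqrt d$. For large $C$, this gives $\int_{R_i}f_i\ge1-1/Q$. Hence $e_B=O(1/Q)$, and Lemma 1 gives $P_e^V(l,\infty)=O(1/Q)$ for large $C$.

If $\hat\sigma(i)\ne i$, every observation of class $i$ in $R_i$ is misclassified. Thus $P_e^P(l,\infty)\ge1-O(1/Q)$. It remains to take $Q$ large. □

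The range of $l$ in Theorem 2 cannot be extended upwards in order: by Theorem 1, the excess tends to zero whenever $l/(K\log K)\to\infty$.

### 6.4 Zigzag wires

When $n$ exceeds $d$, neighbouring components of a wire overlap, and shifting them along a straight line does little harm. We therefore bend the wire. A component at a corner keeps a decision region of constant mass, and we leave a gap on each side of it to make its mislabelling expensive.

**Theorem 3. *(Lower bound)*** *There is an absolute constant $n_1>1$ such that, if $d$ is an integer with $n_1\le n\le d^3$ and $d\le\frac14\log K$, some equiprobable Gaussian mixture in $\mathbb R^{3d+2}$ satisfies*

$$P_e^P(l,\infty)-e_B\gtrsim\min\{1,(d/n)^{3/4}\}.$$

*Proof.* Put $q=\lceil(n/d)^{1/4}\rceil$ and $B=7q^2\le28\sqrt n$. Choose a multiple $T$ of $B$ in $[n^2,2n^2]$. Let $x_0<\dots<x_L$ be the points of $\frac1{20}\mathbb Z\cap[0,T]$ whose distance from $B\mathbb Z$ is either zero or at least $q$. Set

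$$w_k=\big(x_k,\ \tfrac12\operatorname{dist}(x_k,B\mathbb Z)\big),\qquad p_k=\frac B4\Big\lceil\frac{x_k}B\Big\rceil,\qquad\kappa=\frac14 .$$

This is a $20$-track. Call the points with $x_k\in B\mathbb Z$ *corners*, and apply Lemma 4 with $\epsilon=1/56$.

**Many corners are mislabelled.** In one period, the squared step lengths sum to at most $\frac54(2q^2+B/20)\le3q^2$. Hence

$$\Gamma\ge\frac T4-\frac TB\cdot\frac{3q^2}2=\frac T{28}.$$

Suppose that $p_{k'}-p_k=jB/4$ with $j\ge1$. If $w_k$ is not a corner, then $x_{k'}-x_k\ge2q+(j-1)B\ge2qj$. Since $(1-\epsilon)(2qj)^2/2\ge jB/4$, we get $G_k=0$. If $w_k$ is a corner, then $x_{k'}-x_k\ge2q(j-1)$, and the same calculation gives $G_k\le B/4$.

By (7), the expected number of corners not fixed by $\hat\sigma$ is at least

$$\frac{JT/56}{B/4}\gtrsim\frac K{q^2}.\tag{15}$$

**Each such corner is costly.** Put $s=\sqrt{\alpha d/n}$, so that $sq^2\ge\sqrt\alpha$. Let component $j$ be a corner, and write one of its observations as $\mu_j+\zeta$. Let $(\zeta_1,\zeta_2)$ be the planar part of $\zeta$. Consider the event

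$$|\zeta_1|\le\sqrt\alpha,\qquad\zeta_2\le-2\sqrt\alpha,\qquad|\zeta|<3\sqrt d .$$

For large $d$, its probability is at least an absolute constant $c_0>0$. On this event, $\langle\zeta,e\rangle<|e|^2/2$ for every $e=\mu_i-\mu_j$ with $i\ne j$:

- If $i$ lies outside the wire, this follows from $|e|\ge6\sqrt d$.
- If $i$ lies in the wire and its planar displacement $(e_1,e_2)$ has $|e_1|\le sB/2$, then $e_2=|e_1|/2$. Hence $\langle\zeta,e\rangle\le0$.
- Otherwise $e_2\ge0$ and $|e_1|>\frac72\sqrt\alpha$. Hence $\langle\zeta,e\rangle\le\sqrt\alpha\,|e_1|<e_1^2/2$.

Thus $\int_{R_j}f_j\ge c_0$. Furthermore, every other mean is at distance at least $\min\{sq,6\sqrt d\}\ge\sqrt\alpha/q$ from $\mu_j$.

Fix $i\ne j$. At a point of $R_j$ at distance $a$ from the hyperplane bisecting $\mu_i$ and $\mu_j$, we have $f_i/f_j=\exp(-a|\mu_i-\mu_j|)$. The points of $R_j$ with $a\le c_0$ lie in a slab of width $c_0$, whose $f_j$-mass is at most $c_0/2$. Therefore

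$$\int_{R_j}(g_j-g_i)\ge\frac{c_0}{2K}\Big(1-\exp(-c_0\sqrt\alpha/q)\Big)\gtrsim\frac1{Kq}.$$

A corner not fixed by $\hat\sigma$ is given to some class $i\ne j$. By (1) and (15),

$$\mathbb E\,\mathcal E(\hat\sigma)\gtrsim q^{-3}\gtrsim\min\{1,(d/n)^{3/4}\}.\qquad\square$$

## 7 Number of labelled examples required

Let $\mathcal R(K,l)$ be the supremum of $P_e^P(l,\infty)-e_B$ over all mixtures of $K$ components and all true correspondences. Let $\mathcal R_D(K,l)$ be the same supremum restricted to Gaussian mixtures in $\mathbb R^D$.

**Theorem 4. *(Worst-case error of $\mathrm{PC}_{\mathrm{SSL}}$)*** *For all $l\ge K\ge2$ and $D\ge1$,*

$$\mathcal R(K,l)\asymp\min\Big\{1,\ \Big(\frac Kl\Big)^{1/2}+\Big(\frac{K\log K}l\Big)^{3/4}\Big\},$$

$$\mathcal R_D(K,l)\asymp\min\Big\{1,\ \Big(\frac Kl\Big)^{1/2}+\Big(\frac{K\min\{D,\log K\}}l\Big)^{3/4}\Big\}.$$

*Both lower bounds are attained by equiprobable Gaussian mixtures.*

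*Proof.* The upper bounds follow from Theorem 1 and Lemma 2.

For the lower bound on $\mathcal R_D$, put $\Lambda=\min\{D,\log K\}$ and $d=\lfloor\Lambda/4\rfloor$. Appending zero coordinates to the means changes neither the likelihood ratios nor the errors. Hence Lemma 1 gives $\mathcal R_D\gtrsim n^{-1/2}$. It remains to show that $\mathcal R_D\gtrsim\min\{1,(\Lambda/n)^{3/4}\}$.

- If $n<n_1$, then $n^{-1/2}\gtrsim1$.
- If $n>d^3$, then $\Lambda<4(d+1)\le8n^{1/3}$, so $(\Lambda/n)^{3/4}\lesssim n^{-1/2}$.
- Otherwise $d\ge2$, so $3d+2\le D$ and $d\asymp\Lambda$. Theorem 3 applies.

Taking $D\ge\log K$ gives the lower bound on $\mathcal R$. □

**Corollary 1.** *For $\varepsilon$ below an absolute constant, the least $l\ge K$ that guarantees an error of at most $e_B+\varepsilon$ on every mixture has order*

$$\frac K{\varepsilon^2}\quad\text{for Voting},\qquad\frac K{\varepsilon^2}+\frac{K\log K}{\varepsilon^{4/3}}\quad\text{for }\mathrm{PC}_{\mathrm{SSL}}.$$

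*When $l/K\to\infty$, $\mathrm{PC}_{\mathrm{SSL}}$ attains the minimax order $(K/l)^{1/2}$ if and only if $l=\Omega(K\log^3K)$.*

*Proof.* The first claim follows by solving the bounds of Lemma 1 and Theorem 4 for $l$. For the second, observe that

$$\sqrt n\,\mathcal R(K,l)\asymp\min\big\{\sqrt n,\ 1+(\log^3K/n)^{1/4}\big\}.\qquad\square$$

## 8 Remarks and open challenges

### 8.1 Why did earlier experiments not show the effect?

The experiments of [3] use univariate Gaussians with at most six classes. By Theorem 4, $\mathrm{PC}_{\mathrm{SSL}}$ has the minimax order for unit-covariance Gaussians in every fixed dimension. A loss of order requires both $K$ and $D$ to grow.

Our lower bounds also have very poor constants, and their mixtures depend on $l$. They rule out a general guarantee, but do not show that the effect occurs in typical data. The smallest $K$ at which Voting can have a substantial advantage remains open.

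### 8.2 Which procedure should be used?

If the whole correspondence must be correct, $\mathrm{PC}_{\mathrm{SSL}}$ is optimal under a uniform prior, as shown in [3]. For classification under that prior, the optimal rule averages over permutations. It predicts the class $i$ that maximises

$$\sum_jP(\sigma(i)=j\mid\mathcal L_1,\dots,\mathcal L_K)\,g_j(\mathbf x).$$

This rule is at least as accurate as Voting. Theorem 2 therefore shows that replacing the posterior by its mode can raise the error from nearly $0$ to nearly $1$. It would be useful to find checkable conditions on a high-dimensional mixture under which that replacement is harmless.

## 9 Summary

We have determined the worst-case excess error of maximum likelihood labelling, up to absolute constants, for arbitrary mixtures and for unit-covariance Gaussian mixtures in every dimension. Local cycles of wrong labels cost no more than the unavoidable order $(K/l)^{1/2}$. Extended cycles cost up to $(K\log K/l)^{3/4}$, because noise among overlapping components can displace the labels of components that are otherwise easy to recognise. For a fixed small excess error, $\mathrm{PC}_{\mathrm{SSL}}$ therefore needs of order $K\log K$ labelled examples in the worst case, while Voting needs of order $K$.

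## References

[1] V. Castelli and T. Cover, "On the exponential value of labeled samples," *Pattern Recognition Letters*, vol. 16, pp. 105–111, 1995.

[2] V. Castelli and T. Cover, "The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter," *IEEE Transactions on Information Theory*, vol. 42, pp. 2102–2117, 1996.

[3] J. Ortigosa-Hernández, I. Inza, and J. A. Lozano, "On the optimal usage of labelled examples in semi-supervised multi-class classification problems," University of the Basque Country, Tech. Rep. EHU-KZAA-TR-2015/01, 2015.

[4] H. Chen and L. Li, "Semisupervised multicategory classification with imperfect model," *IEEE Transactions on Neural Networks*, vol. 20, pp. 1594–1603, 2009.

[5] C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing, "The sample complexity of semi-supervised learning with nonparametric mixture models," in *Advances in Neural Information Processing Systems 31*, 2018. arXiv:1809.03073.

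[6] O. Collier and A. S. Dalalyan, "Minimax rates in permutation estimation for feature matching," *Journal of Machine Learning Research*, vol. 17, 2016. arXiv:1310.4661.

[7] S. Chewi, F. Yang, A. Ghosh, A. Parekh, and K. Ramchandran, "Matching observations to distributions: Efficient estimation via sparsified Hungarian algorithm," arXiv:1806.06766, 2018.

[8] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," arXiv:2107.05567, 2021.

[9] J. Ding, Y. Wu, J. Xu, and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," *Probability Theory and Related Fields*, vol. 187, 2023.

[10] G. Semerjian, G. Sicuro, and L. Zdeborová, "Recovery thresholds in the sparse planted matching problem," *Physical Review E*, vol. 102, 022304, 2020.

[11] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, pp. 1034–1054, 1991.

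[12] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly*, vol. 2, 1955.

[13] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Physics Reports*, vol. 361, pp. 57–265, 2002.

[14] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Annals of Mathematical Statistics*, vol. 39, pp. 209–214, 1968.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
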